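# Homomorphic Multiplication of Large Matrices at the Asymptotic Cost of One Modular Matrix Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Cheon, Hanrot, Park and Stehlé reduce the product of two CKKS-encrypted $d\times d$ matrices to four cleartext matrix products modulo the ciphertext modulus, when $d$ is at least the ring degree $N$. We lower four to $1+o(1)$ and allow $d$ to be smaller than $N$. We keep their ciphertext formats and their modulus, and consume one level.

Let $d$ be a power of two. If $d\ge 2\sqrt N$, one cleartext product of dimension $d$ and $\widetilde O(d^2\sqrt N)$ further operations suffice. If $d\ge N$, the cost can be made $(1+o(1))T(d)+\widetilde O(d^2)$, where $T$ is the cost of any cleartext algorithm such that $T(x)/x^\tau$ is non-decreasing for some $\tau>2$. With schoolbook multiplication, the ratio to the cleartext cost is $1+o(1)$ for all $d\ge N^{1/2+\varepsilon}$. The method also covers batches and products with one plaintext operand.

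We assume NTT-friendly moduli and use additional evaluation keys, which require a circular security assumption. The results are asymptotic operation counts, and we report no implementation.

**Keywords:** Encrypted linear algebra, matrix-matrix product, homomorphic encryption, CKKS.

## 1 Introduction

We study the following task. A server is given two matrices $\mathbf M$ and $\mathbf M'$, at least one of which is encrypted with CKKS [CKKS17]. It must produce an encryption of $\mathbf M\mathbf M'$ on which homomorphic computation can continue. We use the names of [BCHPS26] for its variants.

- **CC-MM.** Both matrices are encrypted. This is the case for the attention scores of a transformer evaluated on private data.
- **CP-MM and PC-MM.** The right, respectively left, matrix is in the clear. This is the case when a server applies its own weights to private data.

### 1.1 Reductions to cleartext linear algebra

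An efficient way to solve these problems is to hand most of the work to a routine for cleartext matrix multiplication modulo the ciphertext modulus $q$, called Mod-PP-MM. For $d\times d$ matrices with $d$ equal to the ring degree $N$, Theorem 8 of [BCHPS26], which originates in [Par25], reduces CC-MM to four Mod-PP-MM's of dimension $d$ and $\widetilde O(N^2)$ other operations. The later reductions of [CKL25] and [GL25] treat batches of smaller matrices, and also use four products.

The factor four arises because a ciphertext has two parts, and each part of one operand is multiplied with each part of the other. We show that three of these four products can be made asymptotically negligible.

### 1.2 Contributions

Our main result is Theorem 1, a reduction for rectangular matrices with explicit error bounds. For square matrices of power-of-two dimension $d$, and under the assumptions on moduli and keys of Section 2, it gives the following (Corollary 2).

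1. If $d\ge2\sqrt N$, CC-MM reduces to **one** Mod-PP-MM of dimension $d$ and $\widetilde O(d^2\sqrt N)$ other operations.
2. Suppose that a Mod-PP-MM of dimension $x$ costs $T(x)$, with $T(x)/x^\tau$ non-decreasing for a fixed $\tau\in(2,3]$. If $d\ge N$, CC-MM costs $(1+o(1))T(d)+\widetilde O(d^2)$ as $N\to\infty$.
3. For such $T$ and fixed $\varepsilon>0$, CC-MM costs $(1+o(1))T(d)$ whenever $d\ge N^{\gamma+\varepsilon}$, where $\gamma=1/(1+(\tau-2)^2)$. For schoolbook multiplication, $\gamma=1/2$.

Inputs and outputs are in the column formats of [BCHPS26]. The evaluation keys do not depend on either matrix. At $d=N$, the key size and the worst-case error bound have the same order as for the four-product algorithm.

| Task | Range | Previous cost | This work |
|---|---|---|---|
| CC-MM | $d=N$ | 4 [Par25, BCHPS26] | $1+o(1)$ |
| CC-MM | $d/N\to\infty$ | about 2, with one RGSW operand [BCHPS26] | $1+o(1)$ |
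| CC-MM | $N^{\gamma+\varepsilon}\le d<N$ | at least 4, by batching blocks [CKL25, LQS+26] | $1+o(1)$ |
| Batch CC-MM over a subring of degree $N/d$ | $N^\varepsilon\le d<N$ | 4 [CKL25] | $1+o(1)$ |
| CP-MM without precomputation | $d=N$ | 2 [LZ22, BCHPS24] | $1+o(1)$ |

*Table 1. Leading cost, in units of the corresponding cleartext product modulo $q$.*

With schoolbook multiplication, we also reach the ratio $1+o(1)$ for $d\ge N^{1/3+\varepsilon}$ (Proposition 2). That result is more restricted: the two operands and the output use three different packings, and the error is larger.

### 1.3 Technical overview

Take $d=N$. The four-product algorithm writes its operands as $\mathbf B+\mathbf S\mathbf A$ and $\mathbf B'+\mathbf A'\mathbf S^t$, where $\mathbf S$ is the Toeplitz matrix of the secret key. The matrix $\mathbf A$ has $N$ rows, so it is as large as $\mathbf B$. Sharing $a$-parts among the ciphertexts of a column does not help, since a column is a single ciphertext. Nor can we lower $N$, which is fixed by security.

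**Folding.** Write $N=hw$. We pack $w$ consecutive entries of a row of $\mathbf M$ into one element of the subring $\mathcal O=\mathbb Z[X^h]$. We do the same, in reverse order, for the columns of $\mathbf M'$. This gives a $d\times(d/w)$ matrix and a $(d/w)\times d$ matrix over $\mathcal O$. The top coefficients of their product form $\mathbf M\mathbf M'$. A product over $\mathcal O$ costs $w$ scalar products, so folding does not change the number of multiplications.

**Sharing.** The ciphertext ring has rank only $h$ over $\mathcal O$. A column now occupies $d/h$ ciphertexts, and we make them share one $a$-part under distinct secrets. Then $\mathbf A$ has $h$ rows and $\mathbf A'$ has $h$ columns. The four products together use $d(d+h)^2=(1+1/w)^2d^3$ scalar multiplications. The only large one is the top coefficient of $\mathbf B\mathbf B'$, which is an ordinary $d\times d$ product.

**Unfolding.** The other three products must be multiplied by the secrets under encryption. This involves $wd^2$ coefficients and costs $\widetilde O(wd^2)$. We must then keep $h$ consecutive coefficients of each ciphertext and discard the others. These positions do not form a subring, so a trace does not isolate them. We move them into a subring with two key switchings, which consume no level.

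Taking $w\approx\sqrt N$ gives the first result above, and taking $w\approx\log N$ gives the second.

### 1.4 Related works

The reduction approach starts with [LZ22]. Ciphertexts with a common $a$-part go back to [PVW08]. They were brought to encrypted matrix multiplication in [BCHPS24], and Lemma 4 is the conversion algorithm of that line of work with an explicit error bound. Lemma 1 is the transposition of [Par25], which builds on [CDKS21] and was extended to subrings in [CKL25]. We reprove both lemmas in the form that we need. Algorithm 1 follows the expansion of the product used in [Par25, CKL25].

Computing inner products and matrix products by polynomial multiplication is classical; see [YSK+13, DMY16] for homomorphic encryption. Batches of block products are used for a single matrix product in [CKL25], and [LQS+26] enlarges the subring to fill such batches. Both keep the four products. Our contribution is to use the subring to shrink the $a$-parts, together with the conversions that make this possible from and to the usual formats.

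The RGSW algorithm of [BCHPS26, Section 5.4] approaches one product modulo $pq$, with $p\approx q$, when $d/N\to\infty$. This amounts to two products modulo $q$.

Splitting a plaintext into a public part and an encrypted mask is the idea behind [CF15]. Masks that admit fast multiplication are studied in [BN25, VZ25], and give delegated matrix multiplication with overhead $1+o(1)$. There the client removes the masks. Here the server works alone and returns ordinary CKKS ciphertexts.

## 2 Preliminaries

Let $N\ge4$ be a power of two, $\mathcal R=\mathbb Z[X]/(X^N+1)$ and $\mathcal R_q=\mathcal R/q\mathcal R$. The norm $\|\cdot\|$ of a polynomial, or of a matrix of polynomials, is the largest absolute value of a coefficient. Thus $\|xy\|\le N\|x\|\|y\|$. Indices start at $0$ and logarithms are in base $2$.

We make the following assumptions throughout.

- The auxiliary modulus $p$ satisfies $p\ge q$, and $pq$ is a product of distinct primes congruent to $1$ modulo $2N$.
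- The scaling factor $\Delta$ divides $q$, as in [BCHPS26].
- Secrets have coefficients in $\{-1,0,1\}$, and the errors in evaluation keys have norm at most $B_e$.

An *operation* is an addition, multiplication, modular reduction or rounded division of $O(\log pq)$-bit integers. The notation $\widetilde O$ hides powers of the logarithms of $N$ and of the matrix dimensions.

We write $\text{Mod-PP-MM}_{d_1,d_2,d_3}$ for the product of a $d_1\times d_2$ matrix and a $d_2\times d_3$ matrix over $\mathbb Z_q$. Its *volume* is $d_1d_2d_3$. For $k\mid N$, the FFT identifies $\mathbb Z_q[X^{N/k}]\subseteq\mathcal R_q$ with $\mathbb Z_q^k$. A matrix product over this subring therefore costs $k$ Mod-PP-MM's of the same dimensions, plus $\widetilde O(k)$ operations per input or output entry.

### 2.1 Subrings

To treat single products and batches together, we fix a power of two $K\mid N$ and set
$$D=N/K,\qquad \Lambda=\mathbb Z[X^D],\qquad\Lambda_q=\Lambda/q\Lambda .$$
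Our matrices have entries in $\Lambda_q$. **For a single product, $K=1$, $D=N$ and $\Lambda=\mathbb Z$.** For $K>1$, the slots of $\Lambda$ hold a batch of matrices, as in [CKL25].

For $n\mid D$, let $V_n=X^{D/n}$ and $\mathcal O_n=\mathbb Z[V_n]$. Each $u\in\mathcal O_n$ is uniquely $\sum_{k<n}u[k]V_n^k$ with *coordinates* $u[k]\in\Lambda$. Note that $\mathcal O_D=\mathcal R$.

Let $\pi_n:\mathcal R\to\mathcal O_n$ delete the monomials whose exponent is not a multiple of $D/n$. This map is $\mathcal O_n$-linear, does not increase norms, and commutes with every automorphism $X\mapsto X^g$ with $g$ odd.

### 2.2 Key switching

The *phase* of a ciphertext $(a,b)\in\mathcal R_q^2$ is $b+a\cdot\mathsf{sk}$. A switching key for $f\in\mathcal R$ is a pair $(\alpha,\beta)\in\mathcal R_{pq}^2$ with $\beta+\alpha\cdot\mathsf{sk}=pf+e$ and $\|e\|\le B_e$ [GHS12]. For $x\in\mathcal R_q$, lifted so that $\|x\|\le q/2$, put
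$$\mathsf{KS}_f(x)=\big(\lfloor x\alpha/p\rceil,\ \lfloor x\beta/p\rceil\big)\bmod q .$$
This costs $\widetilde O(N)$ operations. The phase of the result differs from $xf$ by $xe/p$ and by a rounding term of norm at most $(N+1)/2$. The error is therefore at most
$$\eta:=N(B_e+1).$$

We use two consequences. Let $(a,b)$ have phase $\mu$.

- For an automorphism $\sigma$, the ciphertext $\mathsf{Aut}_\sigma(a,b)=(0,\sigma(b))+\mathsf{KS}_{\sigma(\mathsf{sk})}(\sigma(a))$ has phase $\sigma(\mu)$, with error at most $\eta$.
- For a secret $s$, the ciphertext $\mathsf{Mul}_s(a,b)=\mathsf{KS}_s(b)+\mathsf{KS}_{s\cdot\mathsf{sk}}(a)$ has phase $s\mu$, with error at most $2\eta$.

## 3 Formats

### 3.1 Column format and layouts

A ciphertext of phase $\mu$ *carries $u\in\mathcal O_n$ at length $n$, with error $\epsilon$,* if $\pi_n(\mu)=u+e \bmod q$ with $\|e\|\le\epsilon$. The rest of the phase is arbitrary. We do not require $u$ to be small. Unless stated otherwise, the inputs of an algorithm are taken to be exact: any noise that they contain is part of the carried value.

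A matrix is in *column format of length $n$* if each column is cut into pieces of $n$ consecutive entries, and each piece is the list of coordinates of an element carried at length $n$.

Let $K=1$. For $n=N$, this is the RLWE or shared-$s$ format of [BCHPS26]. For $n<N$, the pair $(a,\pi_n(b))$ is an MLWE ciphertext of degree $n$, up to a signed reordering of the coefficients of $a$ [BCHPS26, Section 4.4]. So their MLWE format is covered too.

More generally, a *table* is a family of elements of $\Lambda_q$ indexed by bit strings. A *layout of length $n$* selects $\log n$ *inner* bits of the index, and a bijection from their values to the positions $0,\dots,n-1$. For each value of the remaining *outer* bits, one ciphertext carries the $n$ corresponding entries at those positions.

### 3.2 Folded matrices

Fix powers of two $h,w$ with $hw=D$. Put $Y=X^h$, $\mathcal O=\mathcal O_w=\mathbb Z[Y]$ and $\bar{\mathcal O}=\mathcal O/q\mathcal O$. Then $\mathcal R$ is a free $\mathcal O$-module with basis $1,X,\dots,X^{h-1}$. We use this basis to identify ring elements with vectors of length $h$ over $\mathcal O$.

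For matrices $\mathbf M$, $\mathbf M'$ of dimensions $d_1\times d_2$ and $d_2\times d_3$ over $\Lambda_q$, with $w\mid d_2$, define matrices over $\bar{\mathcal O}$ by
$$\mathrm{fold}(\mathbf M)_{i,J}=\sum_{j<w}M_{i,Jw+j}\,Y^j,\qquad \mathrm{fold}'(\mathbf M')_{J,l}=\sum_{j<w}M'_{Jw+j,l}\,Y^{w-1-j}.$$
Both maps are bijections that only rearrange coefficients. Let $\mathrm{top}$ return, entry by entry, the coordinate of $Y^{w-1}$. Then
$$\mathrm{top}\big(\mathrm{fold}(\mathbf M)\cdot\mathrm{fold}'(\mathbf M')\big)=\mathbf M\mathbf M'. \tag{1}$$
Indeed, $Y^w\in\Lambda$, and for $j,j'<w$ the exponent $j+w-1-j'$ is congruent to $w-1$ modulo $w$ only if $j=j'$.

An *$h$-column encryption* of a matrix $\mathbf P$ over $\bar{\mathcal O}$ consists of ciphertexts indexed by $(I,J)$, with phases $\sum_{i<h}X^iP_{Ih+i,J}$. An *$h$-row encryption* of a matrix is an $h$-column encryption of its transpose.

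## 4 Format conversions

All conversions in this section keep the modulus $q$.

### 4.1 Partial transposition

Let $r\mid n\mid D$ and $V=V_n$. Each $u\in\mathcal O_n$ is uniquely $\sum_{j<r}V^ju^{(j)}$ with $u^{(j)}\in\mathcal O_{n/r}$.

**Lemma 1.** *Given $r$ ciphertexts carrying $u_0,\dots,u_{r-1}$ at length $n$, an algorithm $\mathsf{Swap}_{n,r}$ returns $r$ ciphertexts carrying $\sum_{i<r}V^iu_i^{(j)}$, for $j<r$, with error $r\eta$. It uses $\widetilde O(rN)$ operations.*

*Proof.* The element $\xi=V^{2nK/r}=X^{2N/r}$ is a primitive $r$-th root of unity in the domain $\mathcal R$. For $t<r$, let $\sigma_t$ be the automorphism $X\mapsto X^{1+2nKt/r}$, so that $\sigma_t(V)=\xi^tV$. The restrictions of the $\sigma_t$ to $\mathcal O_n$ are exactly the automorphisms of $\mathcal O_n$ that fix $V^r$. They form a group, and we let $t'$ be the index of the inverse of $\sigma_t$ in it.

The sum $\sum_t\sigma_t(V^k)$ equals $rV^k$ if $r\mid k$, and $0$ otherwise. Hence
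$$r\,u^{(j)}=\sum_{t<r}\sigma_t(V^{-j}u).$$
From the inputs $\mathsf{ct}_i$, compute
$$c_t=\mathsf{Aut}_{\sigma_t}\Big(r^{-1}\sum_{i<r}\xi^{t'i}V^i\,\mathsf{ct}_i\Big),\qquad \mathsf{ct}'_j=V^{-j}\sum_{t<r}\xi^{-tj}c_t ,$$
where $r^{-1}$ is taken modulo $q$. Since $\sigma_t(\xi^{t'}V)=V$, the ciphertext $c_t$ carries $r^{-1}\sum_iV^i\sigma_t(u_i)$ with error $\eta$. Since $V^{-j}\xi^{-tj}=\sigma_t(V^{-j})$, the ciphertext $\mathsf{ct}'_j$ carries the claimed value. Its error is a sum of $r$ errors, each multiplied by a monomial.

The two families of sums are Fourier transforms of length $r$ with monomial twiddle factors. They cost $O(rN\log r)$ operations, and there are $r$ key switchings. ∎

In other words, the entry at position $j+rm$ of input $i$ moves to position $i+rm$ of output $j$. We use two special cases.

- **Merging.** If the inputs carry $v_0,\dots,v_{r-1}$ at length $n/r$, then $u_i^{(0)}=v_i$. Output $0$ then carries $\sum_iV^iv_i$ at length $n$.
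- **Rows to columns.** $\mathsf{Swap}_{D,h}$ turns an $h$-row encryption of an $h\times h$ matrix over $\bar{\mathcal O}$ into an $h$-column encryption of the same matrix.

### 4.2 Changing the layout

**Lemma 2.** *A table with at least $n^2$ entries can be moved from any layout of length $n$ to any other, with error $3n\eta$ and $\widetilde O(N)$ operations per ciphertext.*

*Proof.* Let $\mathcal I$ and $\mathcal I'$ be the initial and final sets of inner bits. Choose a set $\mathcal W\supseteq\mathcal I\cup\mathcal I'$ of $2\log n$ bits. Treat each value of the bits outside $\mathcal W$ separately. This leaves $n$ ciphertexts, to which we apply three rounds of Lemma 1.

1. Apply $\mathsf{Swap}_{n,n}$. The inner bits become $\mathcal W\setminus\mathcal I$, and the order in which we supply the inputs determines the positions. Choose it so that the bits of $\mathcal I'\setminus\mathcal I$ are the least significant bits of the position.
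2. Let $r=2^{|\mathcal I'\setminus\mathcal I|}=2^{|\mathcal I\setminus\mathcal I'|}$. Apply $\mathsf{Swap}_{n,r}$ to each group of ciphertexts that differ only in the bits of $\mathcal I\setminus\mathcal I'$. The inner bits become $\mathcal W\setminus\mathcal I'$.
3. Apply $\mathsf{Swap}_{n,n}$, supplying the inputs in the order prescribed by the final layout.

Each round only moves the earlier errors, and adds at most $n\eta$. ∎

### 4.3 From column format to folded format

We call $(n,h,w)$ *admissible* if the three numbers are powers of two and
$$n\mid D,\qquad hw=D,\qquad 2h\le n,\qquad w\le n .$$

**Lemma 3.** *Let $(n,h,w)$ be admissible, and let $\mathbf M,\mathbf M'$ be in column format of length $n$, with all dimensions multiples of $n$. One can compute an $h$-column encryption of $\mathrm{fold}(\mathbf M)$ and an $h$-row encryption of $\mathrm{fold}'(\mathbf M')$. The error is $4n\eta$, and the cost is $\widetilde O(N)$ operations per input ciphertext.*

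*Proof.* The output ciphertext $(I,J)$ must have $M_{Ih+i,Jw+j}$ at position $i+hj$. Let $r=D/n$. Admissibility gives $r\le h\le n$.

Apply Lemma 2 to each $n\times n$ block of $\mathbf M$. We obtain one ciphertext for each triple $(I,J,i\bmod r)$, with this entry at position $\lfloor i/r\rfloor+(h/r)j$. Then merge the $r$ ciphertexts that have the same $(I,J)$, using $\mathsf{Swap}_{D,r}$. The entry reaches position
$$(i\bmod r)+r\big(\lfloor i/r\rfloor+(h/r)j\big)=i+hj.$$
The error is at most $3n\eta+r\eta$. For $\mathbf M'$, exchange rows and columns in the target layout and replace $j$ with $w-1-j$. ∎

### 4.4 Sharing the $a$-parts

**Lemma 4** (cf. [BCHPS26, Algorithm 2]). *Let $k\ge1$ and $\kappa=\lceil\log k\rceil$. Key generation can produce secrets $s_0,\dots,s_{k-1}$ and a key of $O(k)$ elements of $\mathcal R_{pq}$ with the following property. From $k$ ciphertexts with phases $\mu_I$, one computes in $\widetilde O(kN)$ operations elements $a,b_0,\dots,b_{k-1}$ of $\mathcal R_q$ with*
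$$b_I+as_I=\mu_I+e_I,\qquad\|e_I\|\le\kappa\eta.$$

*Proof.* Pad with zero ciphertexts so that $k=2^\kappa$. Put $s^{(0)}_0=\mathsf{sk}$. For $1\le\ell\le\kappa$, sample secrets $s_j^{(\ell)}$ for $j<2^\ell$. The key for round $\ell$ consists of uniform $\alpha_0,\alpha_1\in\mathcal R_{pq}$ and of elements $\beta_{c,j}$, for $c\in\{0,1\}$ and $j<2^\ell$, such that
$$\beta_{c,j}+\alpha_cs^{(\ell)}_j=e_{c,j}+\begin{cases}p\,s^{(\ell-1)}_{j\bmod 2^{\ell-1}}&\text{if }c=\lfloor j/2^{\ell-1}\rfloor,\\0&\text{otherwise.}\end{cases}$$

Before round $\ell$, the ciphertexts form groups of size $2^{\ell-1}$. Each group has a common $a$-part and is encrypted under the secrets $s^{(\ell-1)}_j$. To join two consecutive groups with $a$-parts $a_0,a_1$, set
$$a=\Big\lfloor\frac{a_0\alpha_0+a_1\alpha_1}{p}\Big\rceil,\qquad b_j\leftarrow b_j+\Big\lfloor\frac{a_0\beta_{0,j}+a_1\beta_{1,j}}p\Big\rceil\quad(j<2^\ell).$$
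The new value $b_j+as_j^{(\ell)}$ differs from the old phase by $(a_0e_{0,j}+a_1e_{1,j})/p$ and a rounding term. This difference has norm at most $NB_e+(N+1)/2\le\eta$. Each round uses $O(k)$ ring multiplications. Finally, take $s_I=s_I^{(\kappa)}$. ∎

Apply this lemma, with a single key, to every column of an $h$-column encryption of a $d_1\times m$ matrix. Do likewise for every row of an $h$-row encryption of an $m\times d_3$ matrix, with secrets $s'_L$. Let $\mathbf P$ and $\mathbf P'$ be the two matrices, with the errors included. Then
$$\mathbf P=\mathbf B+\mathbf S\mathbf A,\qquad \mathbf P'=\mathbf B'+\mathbf A'\mathbf S'^{\,t}\qquad\text{over }\bar{\mathcal O}. \tag{2}$$
The matrices $\mathbf B$ and $\mathbf B'$ collect the $b$-parts. The shared $a$-parts are the columns of $\mathbf A\in\bar{\mathcal O}^{h\times m}$ and the rows of $\mathbf A'\in\bar{\mathcal O}^{m\times h}$. The matrix $\mathbf S\in\mathcal O^{d_1\times h}$ stacks the $h\times h$ matrices of multiplication by the $s_I$, and $\mathbf S'\in\mathcal O^{d_3\times h}$ does the same for the $s'_L$.

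### 4.5 From folded format to column format

We first move $h$ consecutive coordinates of a phase into the subring $\mathcal O_{2h}$. The idea is the usual embedding of a Toeplitz product in a convolution of twice the length.

**Lemma 5.** *Let $w\ge2$, and let $(a,b)$ have phase $\mu=\sum_{t<D}\mu[t]X^t$. With two key switchings and $O(N)$ other operations, one obtains a ciphertext that carries, at length $2h$ and with error $2\eta$, an element whose first $h$ coordinates are $\mu[0],\dots,\mu[h-1]$.*

*Proof.* Extend the coordinates of the secret to negative indices by $\mathsf{sk}[t-D]=X^D\mathsf{sk}[t]$ for $0\le t<D$. Then, for $i<h$,
$$(a\cdot\mathsf{sk})[i]=\sum_{u<w}\sum_{j<h}a[uh+j]\;\mathsf{sk}[i-j-uh]. \tag{3}$$
Let $V=V_{2h}=X^{w/2}$. For $u<w$, define two elements of $\mathcal O_{2h}$:
$$a_u=\sum_{j<h}a[uh+j]V^j,\qquad g_u=\sum_{-h<k<h}\mathsf{sk}[k-uh]V^k .$$
The exponents $j+k$ in $a_ug_u$ lie strictly between $-h$ and $2h$. The negative ones wrap around to positions greater than $h$. For $i<h$, coordinate $i$ of $\sum_ua_ug_u$ is therefore the right-hand side of (3).

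For $c\in\{0,1\}$, put
$$x_c=\sum_{u<w/2}X^ua_{u+cw/2},\qquad f_c=\sum_{u<w/2}X^{-u}g_{u+cw/2}.$$
The elements $f_0,f_1$ depend only on $\mathsf{sk}$. Since $\pi_{2h}(X^k)=0$ for $0<|k|<w/2$, we have
$$\pi_{2h}(x_0f_0+x_1f_1)=\sum_{u<w}a_ug_u.$$
Return $\mathsf{KS}_{f_0}(x_0)+\mathsf{KS}_{f_1}(x_1)+\big(0,\sum_{i<h}b[i]V^i\big)$. ∎

The last $h$ coordinates are in general large and meaningless. The next conversion moves them to separate ciphertexts, which it discards.

**Lemma 6.** *Let $(n,h,w)$ be admissible, and let $d_1,d_3$ be multiples of $n$. From an $h$-column encryption of $\mathbf H\in\bar{\mathcal O}^{d_1\times d_3}$, one can compute $\mathrm{top}(\mathbf H)$ in column format of length $n$. The error is $(4n+2)\eta$, and the cost is $\widetilde O(Nd_1d_3/h)$ operations.*

*Proof.* Admissibility implies $w\ge2$. Multiply each of the $d_1d_3/h$ ciphertexts by $Y^{1-w}$. The first $h$ coordinates of the phase of ciphertext $(I,l)$ are now $\mathrm{top}(H_{Ih+i,l})$, for $i<h$. Apply Lemma 5 to each ciphertext.

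For each $n\times n$ block of $\mathbf H$, this gives a table of $2n^2$ entries in a layout of length $2h$. Its index consists of a row, a column, and one more bit that marks the unwanted entries. Merge groups of $n/(2h)$ ciphertexts with the same column, to reach a layout of length $n$. Use Lemma 2 to make the row bits the inner bits, in their natural order. Then discard the ciphertexts that hold the unwanted entries.

The error is at most $(2+n/(2h)+3n)\eta$. Each step costs $\widetilde O(N)$ operations per ciphertext, and no step involves more than $d_1d_3/h$ ciphertexts. ∎

## 5 MM algorithms

### 5.1 The correction term

From (2) we get
$$\mathbf P\mathbf P'-\mathbf B\mathbf B'=\mathbf B\mathbf A'\mathbf S'^{\,t}+\mathbf S\big(\mathbf A\mathbf B'+\mathbf A\mathbf A'\mathbf S'^{\,t}\big). \tag{4}$$
Each public product on the right has a dimension equal to $h$. Algorithm 1 evaluates the right-hand side under encryption.

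---

**Algorithm 1** (correction term)

**Input:** $\mathbf A,\mathbf B,\mathbf A',\mathbf B'$ as in (2), and switching keys for all $s_I$, $s_I\cdot\mathsf{sk}$ and $s'_L$.

**Output:** an $h$-column encryption of $\mathbf P\mathbf P'-\mathbf B\mathbf B'$ under $\mathsf{sk}$.

1. Compute $\mathbf C=\begin{bmatrix}\mathbf B\mathbf A'\\ \mathbf A\mathbf A'\end{bmatrix}$ and $\mathbf G=\mathbf A\mathbf B'$.
2. For each row $c$ of $\mathbf C$, viewed in $\mathcal R_q$, and each $L<d_3/h$, compute $\mathsf{KS}_{s'_L}(c)$.
3. For each $L$, apply $\mathsf{Swap}_{D,h}$ to each group of $h$ consecutive rows. Call the results $\mathsf{ct}_{I,l}$, for $I\le d_1/h$ and $l<d_3$.
4. For each $l$, let $\mathsf{ct}^*_l$ be $\mathsf{ct}_{d_1/h,\,l}$ with column $l$ of $\mathbf G$ added to its $b$-part.
5. Return $\mathsf{ct}_{I,l}+\mathsf{Mul}_{s_I}(\mathsf{ct}^*_l)$, for $I<d_1/h$ and $l<d_3$.

---

**Proposition 1.** *Let $hw=D$, and let $h$ divide $d_1$ and $d_3$. Algorithm 1 is correct with error $\big((N+1)(h+1)+2\big)\eta$. Apart from the three products of Step 1, it uses $\widetilde O(Nd_1d_3/h)$ operations.*

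*Proof.* Block $L$ of a row of $\mathbf C\mathbf S'^{\,t}$ is the ring element $c\,s'_L$, where $c$ is the corresponding row of $\mathbf C$. Step 2 thus gives an $h$-row encryption of $\mathbf C\mathbf S'^{\,t}$ with error $\eta$. By Lemma 1, Step 3 gives an $h$-column encryption of this matrix with error $(h+1)\eta$.

The ciphertexts with $I<d_1/h$ encrypt $\mathbf B\mathbf A'\mathbf S'^{\,t}$. The phase of $\mathsf{ct}_l^*$ is column $l$ of $\mathbf A\mathbf B'+\mathbf A\mathbf A'\mathbf S'^{\,t}$, with error $(h+1)\eta$. Multiplying this column by $s_I$ applies block $I$ of $\mathbf S$, and the error becomes at most $N(h+1)\eta+2\eta$. Correctness now follows from (4).

Steps 2 and 3 each handle $(d_1+h)d_3/h$ ciphertexts, and Step 5 uses $2d_1d_3/h$ key switchings. ∎

### 5.2 Reducing CC-MM to one PP-MM

By (1), the only part of $\mathbf B\mathbf B'$ that we need is one product over $\Lambda_q$. It is public, so we can add it at the very end.

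---

**Algorithm 2** (CC-MM)

**Input:** $\mathbf M\in\Lambda_q^{d_1\times d_2}$ and $\mathbf M'\in\Lambda_q^{d_2\times d_3}$, in column format of length $n$.

**Output:** their approximate product, in the same format.

1. Fold both operands (Lemma 3).
2. Share the $a$-parts (Lemma 4), to obtain $\mathbf A,\mathbf B,\mathbf A',\mathbf B'$ as in (2), with $m=d_2/w$.
3. Run Algorithm 1.
4. Convert the top coordinates of the result to column format (Lemma 6).
5. Compute $\mathbf Z=\mathrm{fold}^{-1}(\mathbf B)\cdot\mathrm{fold}'^{-1}(\mathbf B')$ over $\Lambda_q$.
6. Add each piece of each column of $\mathbf Z$ to the $b$-part of the corresponding ciphertext, and return the result.

---

**Theorem 1.** *Let $(n,h,w)$ be admissible, let $d_1,d_2,d_3$ be multiples of $n$, and put $\kappa=\lceil\log(\max(d_1,d_3)/h)\rceil$. Under the assumptions of Section 2, the output of Algorithm 2 carries*
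$$(\mathbf M+\mathbf E)(\mathbf M'+\mathbf E')+\mathbf F \bmod q,\qquad \|\mathbf E\|,\|\mathbf E'\|\le(4n+\kappa)\eta,\qquad\|\mathbf F\|\le8Nh\eta .$$
*The algorithm performs:*

- *$K$ calls to $\text{Mod-PP-MM}_{d_1,d_2,d_3}$, hence a single call when $K=1$;*
- *$wK$ calls to each of $\text{Mod-PP-MM}_{d_1,d_2/w,h}$, $\text{Mod-PP-MM}_{h,d_2/w,d_3}$ and $\text{Mod-PP-MM}_{h,d_2/w,h}$;*
- *$\widetilde O\big(N(d_1+d_3)d_2/n+Nd_1d_3/h\big)$ other operations.*

*The calls have total volume $K(d_1+h)\,d_2\,(d_3+h)$. The evaluation keys consist of $O(n+(d_1+d_3)/h)$ elements of $\mathcal R_{pq}$, and do not depend on the matrices.*

*Proof.* Folding is a bijection that only rearranges coefficients. By Lemmas 3 and 4, Equation (2) therefore holds exactly with
$$\mathbf P=\mathrm{fold}(\mathbf M+\mathbf E),\qquad\mathbf P'=\mathrm{fold}'(\mathbf M'+\mathbf E'),$$
for some $\mathbf E,\mathbf E'$ within the stated bound. By Proposition 1 and Lemma 6, the ciphertexts after Step 4 carry $\mathrm{top}(\mathbf P\mathbf P'-\mathbf B\mathbf B')+\mathbf F$, where
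$$\|\mathbf F\|\le\big((N+1)(h+1)+4n+4\big)\eta\le8Nh\eta .$$
Applying (1) twice gives $\mathrm{top}(\mathbf P\mathbf P')=(\mathbf M+\mathbf E)(\mathbf M'+\mathbf E')$ and $\mathrm{top}(\mathbf B\mathbf B')=\mathbf Z$. Step 6 thus yields the claimed value.

We turn to the cost. The product in Step 5 is over a ring of degree $K$, and the three products of Algorithm 1 are over a ring of degree $wK$. This gives the list of calls. The associated FFT's cost
$$\widetilde O\big(K(d_1d_2+d_2d_3+d_1d_3)+N(d_1+d_3)\big).$$
This is within the stated bound, because $K\le N/n$ and $h\le\min(n,d_1,d_3)$. Steps 1 and 2 cost $\widetilde O(N)$ for each of the $(d_1+d_3)d_2/n$ input ciphertexts. The rest of Steps 3 and 4, and Step 6, cost $\widetilde O(Nd_1d_3/h)$.

Finally, we count the keys. The calls to $\mathsf{Swap}_{n,r}$ use automorphisms with exponents among $1+2Kt$, for $t<n$. The calls to $\mathsf{Swap}_{D,r}$ in Lemma 3 and Algorithm 1 have $r\mid h$, so their exponents are among $1+2Nt/h$, for $t<h$. Lemma 4 and Algorithm 1 need $O((d_1+d_3)/h)$ further ring elements, and Lemma 5 needs two keys. ∎

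**Precision.** As usual, we follow the product with a rescaling, which replaces each $(a,b)$ by $(\lfloor a/\Delta\rceil,\lfloor b/\Delta\rceil)$ modulo $q/\Delta$. This is the only step that consumes a level.

**Corollary 1.** *In the setting of Theorem 1, let $K=1$. Suppose that the inputs carry $\Delta\mathbf U$ and $\Delta\mathbf U'$ with error $\epsilon$, where $\mathbf U,\mathbf U'$ have real entries in $[-1,1]$. Put $\epsilon_1=\epsilon+(4n+\kappa)\eta$. After rescaling, the output carries $\Delta\mathbf U\mathbf U'$ modulo $q/\Delta$, with error at most*
$$d_2\Big(2\epsilon_1+\frac{\epsilon_1^2}{\Delta}\Big)+\frac{8Nh\eta}{\Delta}+\frac{N+1}2 .$$

*Proof.* By Theorem 1, the output before rescaling carries $(\Delta\mathbf U+\mathbf E_1)(\Delta\mathbf U'+\mathbf E_1')+\mathbf F$, where both factors are integer matrices and $\|\mathbf E_1\|,\|\mathbf E_1'\|\le\epsilon_1$. Expand the product and divide by $\Delta$. Rounding adds at most $(N+1)/2$. ∎

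For square matrices with $d=n=N$, the conversions add $O(N\eta)$ to the error of each operand. The four-product algorithm begins with a transposition of one operand, which is $\mathsf{Swap}_{N,N}$ and has error bound $N\eta$. Its later transpositions contribute $O(N^2\eta)$ to the product. The worst-case bounds of the two algorithms thus have the same order.

### 5.3 Cost for square matrices

We now choose $h$ and $w$. Let $T(x)\ge1$ be the number of operations that a cleartext algorithm uses for $\text{Mod-PP-MM}_{x,x,x}$, with $x$ a power of two. We call it *$\tau$-regular* if $T(x)/x^\tau$ is non-decreasing. Schoolbook multiplication is $3$-regular, and Strassen's algorithm is $(\log7)$-regular.

**Corollary 2.** *Let $d$ be a power of two, and consider CC-MM for $d\times d$ matrices in column format of length $n=\min(d,D)$. Fix $\varepsilon>0$ and $\tau\in(2,3]$. In (b) and (c), assume that $T$ is $\tau$-regular and let $N\to\infty$.*

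*(a) If $K=1$ and $d\ge2\sqrt N$, CC-MM reduces to one call to $\text{Mod-PP-MM}_{d,d,d}$ and $\widetilde O(d^2\sqrt N)$ other operations.*

*(b) If $d\ge D\ge N^\varepsilon$, its cost is $\big(1+O((\log N)^{2-\tau})\big)K\,T(d)+\widetilde O(Kd^2)$, which is $(1+o(1))K\,T(d)$. This includes the case $K=1$, $d\ge N$.*

*(c) If $K=1$ and $d\ge N^{\gamma+\varepsilon}$, with $\gamma=1/(1+(\tau-2)^2)$, its cost is $(1+o(1))T(d)$.*

*Proof.* For square matrices, the auxiliary calls in Theorem 1 have total volume $Kdh(2d+h)\le3Kd^2h$. The other operations number $\widetilde O(Nd^2/h)=\widetilde O(Kwd^2)$.

For (a), take $h=2^{\lfloor(\log N)/2\rfloor}$. Then $2h$ and $w$ are at most $2\sqrt N\le n$, so the parameters are admissible. Perform the auxiliary products by schoolbook multiplication.

For (b) and (c), put $\delta=n/w$, which divides $h$, $d/w$ and $d$. Cut the auxiliary products into at most $3Kd^2h/\delta^3$ square products of dimension $\delta$. Each costs $T(\delta)\le(\delta/d)^\tau T(d)$. Adding up their results costs $O(Kd^2h/\delta)$, which is $O(Kwd^2)$ because $h/\delta=D/n\le w$. The total cost is therefore at most
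$$\Big(1+3\,\frac Dn\Big(\frac{n}{wd}\Big)^{\tau-2}\Big)K\,T(d)+\widetilde O(Kwd^2). \tag{5}$$

In (b) we have $n=D\le d$. Take for $w$ a power of two within a factor $2$ of $\log N$, which is admissible for large $N$. The last term of (5) is negligible, since $T(d)\ge d^\tau$ and $\log N=O(\log d)$.

In (c), we may assume by (b) that $n=d<N$. Put $\theta=\tau-2$. The hypothesis gives $N/d\le d^{\theta^2-\varepsilon'}$ for a constant $\varepsilon'>0$. Take for $w$ a power of two within a factor $2$ of $d^{\theta-\varepsilon'/2}$. For large $N$ we have $2N/d\le w\le d$, so the parameters are admissible. Both $(N/d)w^{-\theta}$ and $wd^2/T(d)$ are $O(d^{-\varepsilon'/2})$, and (5) gives the claim. ∎

**One plaintext operand.** If $\mathbf M'$ is in the clear, take $\mathbf B'=\mathrm{fold}'(\mathbf M')$ and $\mathbf A'=\mathbf 0$. Equation (2) then holds with $\mathbf E'=\mathbf 0$, and the only auxiliary product is $\mathbf A\mathbf B'$. If $\mathbf M$ is in the clear, take $\mathbf B=\mathrm{fold}(\mathbf M)$ and $\mathbf A=\mathbf 0$. Theorem 1 and its corollaries thus hold for CP-MM and PC-MM, with no precomputation on the plaintext matrix. Unlike the two-product CP-MM algorithm, ours adds the conversion error $\mathbf E$ to the encrypted operand.

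**The leading constant.** Any CC-MM algorithm also multiplies cleartext fixed-point matrices: with keys generated once, encrypt the inputs, run the algorithm, and decrypt. In case (c), the extra cost is $\widetilde O(d^2+dN)=o(T(d))$. A leading constant below $1$ would therefore give a fixed-point matrix product, at the accuracy of the CC-MM, with a constant factor fewer operations than $T(d)$. This does not exclude savings from a shorter modulus.

### 5.4 Smaller matrices

Below $\sqrt N$, no parameters are admissible. Algorithm 1 still applies if the operands are supplied in the following packings, of the kind used in [DMY16].

Let $K=1$, and let $d\ge2N^{1/3}$ be a power of two. Write $N=k_1k_2k_3$, with each $k_i$ a power of two within a factor $2$ of $N^{1/3}$, and put $m_i=d/k_i$. Cut the left operand into $k_1\times k_2$ blocks $\mathbf W$ and the right operand into $k_2\times k_3$ blocks $\mathbf W'$. Encode each block as one element of $\mathcal R_q$:
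$$\sum_{i,j}W_{i,j}X^{j+k_2i}\qquad\text{and}\qquad\sum_{j,l}W'_{j,l}X^{-j+k_1k_2l}.$$
In the product of these two elements, an exponent is a multiple of $k_2$ only if the two indices $j$ agree. The coefficient of $X^{k_2(i+k_1l)}$ is therefore $(\mathbf W\mathbf W')_{i,l}$. It thus suffices to multiply the resulting matrices $\mathbf P\in\mathcal R_q^{m_1\times m_2}$ and $\mathbf P'\in\mathcal R_q^{m_2\times m_3}$.

**Proposition 2.** *Suppose that each entry of $\mathbf P$ and $\mathbf P'$ is the phase of a given ciphertext. One can compute ciphertexts whose phases are the entries of $(\mathbf P+\mathbf E)(\mathbf P'+\mathbf E')+\mathbf F$, where $\|\mathbf E\|,\|\mathbf E'\|\le\eta\log d$ and $\|\mathbf F\|\le(2N+4)\eta$. This uses $N$ Mod-PP-MM's of total volume $d^3+O(d^2N^{1/3})$, and $\widetilde O(d^2N^{1/3})$ other operations.*

*Proof.* Take $h=1$ and $w=N$, so that $\mathcal O=\mathcal R$. The inputs are a $1$-column encryption and a $1$-row encryption. Apply Lemma 4 and Algorithm 1, and add $\mathbf B\mathbf B'$ to the $b$-parts. The error bounds are those of Lemma 4 and Proposition 1.

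The four public products form a single $(m_1+1)\times m_2\times(m_3+1)$ product over $\mathcal R_q$. It splits into $N$ Mod-PP-MM's of total volume $d(d+k_1)(d+k_3)$. The other operations number $\widetilde O(N(m_1m_2+m_2m_3+m_1m_3))=\widetilde O(d^2N^{1/3})$. ∎

With schoolbook multiplication, the ratio to the cleartext cost is $1+o(1)$ for $d\ge N^{1/3+\varepsilon}$. The exponent $1/3$ cannot be lowered, since reading one ciphertext takes $N$ operations.

This result has two drawbacks compared with Theorem 1. The output is packed differently from the inputs, and we do not account for repacking it. Also, the errors in all $N$ coefficients of the inputs now enter the product. The term $2d\epsilon_1$ of Corollary 1 becomes $d(k_1+k_3)\epsilon_1$, where $\epsilon_1$ bounds the operand errors after sharing.

## 6 Security and practical aspects

**Security.** The algorithms are deterministic functions of the ciphertexts and the evaluation keys. They are therefore secure whenever the encryption scheme remains secure given these keys. Every key consists of RLWE samples of the full degree $N$, modulo $pq$. The subrings only organize the computation.

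The keys of Lemma 4 encrypt $\mathsf{sk}$ under auxiliary secrets, and those of Algorithm 1 encrypt auxiliary secrets under $\mathsf{sk}$. A cycle of this kind already occurs in [BCHPS26, Section 4.3]. Our keys also encrypt the products $s_I\cdot\mathsf{sk}$ and the two linear functions $f_0,f_1$ of $\mathsf{sk}$. We assume circular security for this set of keys, and do not derive it from RLWE. The correctness and cost statements do not depend on this assumption.

**Concrete cost.** At $d=N$, we save three large products, but use $\Theta(wN)$ key switchings after the products, where the four-product algorithm uses $\Theta(N)$. In the measurements of [BCHPS26] at $N=2^{12}$, one transposition takes about as long as one Mod-PP-MM. We therefore claim no speed-up at that size. Locating the crossover point would require an implementation.
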